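\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\FF}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Sent}{\mathcal{S}}
\newcommand{\DD}{\mathrm{D}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tr}{\mathrm{T}}
\newcommand{\EE}[2]{\mathbb{E}_{#1}\big\{#2\big\}}
\newcommand{\xv}{\vec{x}}
\newcommand{\yv}{\vec{y}}
\newcommand{\zv}{\vec{z}}
\newcommand{\xn}{\vec{x}^{\,(n)}}
\newcommand{\Tv}{\vec{T}}
\newcommand{\Psiv}{\vec{\Psi}}
\newcommand{\Thetav}{\vec{\Theta}}
\newcommand{\thetav}{\vec{\theta}}
\newcommand{\zetav}{\vec{\zeta}}
\newcommand{\etav}{\vec{\eta}}
\newcommand{\lamv}{\vec{\lambda}}
\newcommand{\alv}{\vec{\alpha}}
\newcommand{\bev}{\vec{\beta}}
\newcommand{\qn}{q^{(n)}_{\Phi}}
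\newcommand{\qtn}{\tilde{q}^{(n)}_{\Phi}}
\newcommand{\qbar}{\overline{q}_{\Phi}}

\begin{document}

\title{On a Short Proof of the Equality of the ELBO\\ to Entropy Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The evidence lower bound (ELBO) is a standard objective for training generative models with latent variables. L\"ucke and Warnken showed that it equals a sum of three entropies at every stationary point, provided that the model is built from exponential families and satisfies a parameterization criterion. Here we give a proof of their theorem that takes a few lines. We show that the difference between the ELBO and the entropy sum is itself a directional derivative of the ELBO. The argument splits a log-density into two terms: (A)~a negative cross-entropy, which is maximal and so has derivative zero, and (B)~a linear function of the natural parameters, which the derivative reproduces. Prior and noise model are treated at once, and no gradient or entropy is computed explicitly. The theorem is obtained in full, including its version for arbitrary base measures.
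\end{abstract}

\section{Introduction}

Variational learning fits a generative model to data by increasing the ELBO \cite{NealHinton1998}, and it typically ends near a point where the derivatives of the ELBO vanish. Our subject is the value of the ELBO at such points. The models in question consist of a prior for latents $\zv$ and a noise model for observables $\xv$:
\begin{equation}
\zv\sim p_{\Psiv}(\zv)\qquad\text{and}\qquad \xv\sim p_{\Thetav}(\xv\,|\,\zv).
\label{EqnModel}
\end{equation}
For data $\xv^{\,(1)},\ldots,\xv^{\,(N)}$ and variational distributions $\qn(\zv)$, whose parameters $\Phi$ are separate from $\Psiv$ and $\Thetav$, the ELBO reads
\begin{equation}
\FF(\Phi,\Psiv,\Thetav)=\frac1N\sum_n\Big(\HH[\qn]+\EE{\qn}{\log p_{\Psiv}(\zv)}+\EE{\qn}{\log p_{\Thetav}(\xn\,|\,\zv)}\Big),
\label{EqnELBO}
\end{equation}
where $\HH[p]=-\EE{p}{\log p}$ is the entropy. With $\qbar=\frac1N\sum_n\qn$, the corresponding \emph{entropy sum} is
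\begin{equation}
\Sent(\Phi,\Psiv,\Thetav)=\frac1N\sum_n\HH[\qn]\,-\,\HH[p_{\Psiv}(\zv)]\,-\,\EE{\qbar}{\HH[p_{\Thetav}(\xv\,|\,\zv)]}.
\label{EqnSum}
\end{equation}
L\"ucke and Warnken \cite{LuckeWarnken} proved for a large class of models that $\FF=\Sent$ at all stationary points of $\FF$. The point need not be a maximum, the data need not follow the model, and the $\qn$ need not be close to posteriors.

\medskip
\noindent{\bf Own contributions.}
We contribute a simpler proof of this result. The proof in \cite{LuckeWarnken} expresses an entropy through the log-partition function and its gradient, and rewrites a summand of the ELBO as that entropy plus a remainder. It then computes the gradient of the summand, and removes the remainder with a lemma on transposed Jacobians. These steps are carried out for the prior and for the noise model, and both calculations are repeated for general base measures.

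We replace the four calculations by one identity for a single density,
\begin{equation}
\DD\log p=\log p+\HH[p],
\label{EqnIntroKey}
\end{equation}
where $\DD$ is the derivative in a direction that rescales the natural parameters. Its proof uses the inequality $\log u\le u-1$ and the vanishing of derivatives at a maximum. Averaging (\ref{EqnIntroKey}) gives $\DD\FF=\FF-\Sent$, and the theorem follows.

\medskip
\noindent{\bf Relation to other contributions.}
The equality at stationary points in the generality treated here, the parameterization criterion, and the change of measure in Sec.\,\ref{SecGeneral} are all due to \cite{LuckeWarnken}. That work is the closest to ours, and it contains the only proof of the general statement of which we are aware. Our operator $\DD$ also has a precursor there: Lemma~1 of \cite{LuckeWarnken} forms the same linear combination of the stationarity equations, after these have been computed. We use none of the results of that paper. Other derivations concern idealized conditions \cite{LuckeHenniges2012}, Gaussian variational autoencoders \cite{DammEtAl2023}, or sparse coding and a restricted class of exponential families \cite{VelychkoEtAl2024}. Warnken et al.\ \cite{WarnkenEtAl2025} verify the criterion for many models and then invoke \cite{LuckeWarnken}.

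Rescaling natural parameters amounts to changing a temperature, and the link between temperature and entropy is known for models without latents. Braverman et al.\ \cite[Theorem~4.4]{BravermanEtAl2019} show that cross-entropy and entropy agree once a temperature has been fitted (compare also \cite{GuoEtAl2017}). Mattei and Loureiro \cite[Proposition~1]{MatteiLoureiro2026} write the temperature derivative of a softmax classifier's loss in terms of the difference of these two quantities. Their formula is an averaged special case of (\ref{EqnIntroKey}), obtained by differentiating the log-partition function. Finally, our use of a maximum is the classical argument that the score has mean zero because of Gibbs' inequality. Dymetman \cite{Dymetman2026} derives many properties of exponential families from that inequality in a similar spirit.

We state the assumptions in Sec.\,\ref{SecModels}. Theorems~1 and~2 of \cite{LuckeWarnken} are proved in Secs.\,\ref{SecProof} and~\ref{SecGeneral}, respectively.

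\section{The Considered Models and Their Parameterization}
\label{SecModels}

Let the spaces of latents and observables carry arbitrary $\sigma$-finite measures $\mu_z$ and $\mu_x$, for instance Lebesgue or counting measures. All densities and entropies refer to these measures. The next two definitions describe the model class of \cite{LuckeWarnken}.

\begin{definition}[EF Models]
\label{DefEF}
The model (\ref{EqnModel}) is a \emph{general exponential family (EF) model} if
\begin{align}
p_{\Psiv}(\zv)&=h_z(\zv)\exp\Big(\zetav(\Psiv)^{\tr}\,\Tv_z(\zv)-A_z\big(\zetav(\Psiv)\big)\Big),\label{EqnPrior}\\
p_{\Thetav}(\xv\,|\,\zv)&=h_x(\xv)\exp\Big(\etav(\zv;\Thetav)^{\tr}\,\Tv_x(\xv)-A_x\big(\etav(\zv;\Thetav)\big)\Big),\label{EqnNoise}
\end{align}
with natural parameters $\zetav,\etav$, sufficient statistics $\Tv_z,\Tv_x$, log-partition functions $A_z,A_x$, and base measures $h_z,h_x\ge0$. It is an \emph{EF model} if $h_z$ and $h_x$ are positive constants.
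\end{definition}

\begin{definition}[Parameterization Criterion]
\label{DefCrit}
A general EF model satisfies the \emph{parameterization criterion} if there are a non-empty subvector $\thetav$ of $\Thetav$ and vectors $\alv(\Psiv)$ and $\bev(\Thetav)$, independent of $\zv$, such that for all $\Psiv$, $\Thetav$ and $\zv$:
\begin{equation}
\zetav(\Psiv)=\frac{\partial\zetav(\Psiv)}{\partial\Psiv^{\tr}}\,\alv(\Psiv)
\qquad\text{and}\qquad
\etav(\zv;\Thetav)=\frac{\partial\etav(\zv;\Thetav)}{\partial\thetav^{\,\tr}}\,\bev(\Thetav).
\label{EqnCrit}
\end{equation}
\end{definition}

\begin{example}[Gaussian Observables]
A Gaussian with any mean function $\vec{m}(\zv;\vec{w})$ and scalar variance $\sigma^2$ has natural parameters $\etav=\sigma^{-2}\big(\vec{m}(\zv;\vec{w}),-\frac12\big)$. The second equation of (\ref{EqnCrit}) holds with $\theta=\sigma^2$ and $\beta=-\sigma^2$.
\end{example}

\noindent As in \cite{LuckeWarnken}, models and variational distributions are taken to be well behaved throughout. Explicitly, we mean the following at the parameter values under consideration:
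\begin{itemize}
\item[(R1)] The functions $\zetav$, $\etav$, $A_z(\zetav)$ and $A_x(\etav)$ have (two-sided) partial derivatives w.r.t.\ $\Psiv$ and $\thetav$, and the sufficient statistics have finite means under (\ref{EqnPrior}) and (\ref{EqnNoise}).
\item[(R2)] The terms of (\ref{EqnELBO}) are finite, and their partial derivatives w.r.t.\ $\Psiv$ and $\thetav$ can be taken inside the expectations.
\end{itemize}
These conditions do not narrow the theorem. The original proof takes the same derivatives, identifies the means in (R1) with gradients of the log-partition functions, and differentiates under the same integrals. Appendix~\ref{AppReg} shows that no proof can simply drop the latter step from the assumptions.

\section{Equality to Entropy Sums from One Derivative}
\label{SecProof}

Consider an EF model that satisfies the parameterization criterion, and fix a point $(\Phi,\Psiv_0,\Thetav_0)$. For a function $f$ of the model parameters, we define
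\begin{equation}
\DD f=\sum_r\alpha_r(\Psiv_0)\,\frac{\partial f}{\partial\Psi_r}+\sum_s\beta_s(\Thetav_0)\,\frac{\partial f}{\partial\theta_s},
\label{EqnD}
\end{equation}
with all derivatives evaluated at the fixed point. In this notation, the criterion (\ref{EqnCrit}) says that $\DD$ reproduces the natural parameters:
\begin{equation}
\DD\zetav=\zetav(\Psiv_0)\qquad\text{and}\qquad\DD\etav(\zv;\cdot)=\etav(\zv;\Thetav_0)\quad\text{for all }\zv.
\label{EqnEuler}
\end{equation}

\begin{lemma}
\label{LemKey}
Let $p_\omega(\yv)$ be either the prior ($\omega=\Psiv$, $\yv=\zv$) or the noise model for one fixed $\zv$ ($\omega=\Thetav$, $\yv=\xv$). Let $p_0=p_{\omega_0}$ be this density at the fixed point. Then, for every $\yv$,
\begin{equation}
\DD\log p_\omega(\yv)=\log p_0(\yv)+\HH[p_0].
\label{EqnKey}
\end{equation}
\end{lemma}

\begin{proof}
Write $\lamv(\omega)$ for the natural parameters and $\Tv$ for the sufficient statistics. Since the base measure is constant, $\log p_\omega(\yv)-\lamv(\omega)^{\tr}\Tv(\yv)$ does not depend on $\yv$. It therefore equals its own mean under $p_0$, that is,
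\begin{equation}
\log p_\omega(\yv)=\underbrace{\EE{p_0}{\log p_\omega}}_{C(\omega)}\;+\;\underbrace{\lamv(\omega)^{\tr}\big(\Tv(\yv)-\EE{p_0}{\Tv}\big)}_{L(\omega)}.
\label{EqnSplit}
\end{equation}
By (R1), $\DD$ can be applied to the left-hand side and to $L$, and hence also to $C$. The term $C$ is maximal at $\omega_0$, because
\[
C(\omega)-C(\omega_0)=\EE{p_0}{\log(p_\omega/p_0)}\le\EE{p_0}{p_\omega/p_0-1}=0.
\]
Thus $\DD C=0$. The term $L$ is linear in $\lamv$, so (\ref{EqnEuler}) gives $\DD L=L(\omega_0)$. Consequently,
\[
\DD\log p_\omega(\yv)=L(\omega_0)=\log p_0(\yv)-C(\omega_0)=\log p_0(\yv)+\HH[p_0].\qedhere
\]
\end{proof}

\begin{theorem}[Equality to Entropy Sums]
\label{ThmMain}
For an EF model that satisfies the parameterization criterion, the ELBO (\ref{EqnELBO}) and the entropy sum (\ref{EqnSum}) are related at any point $(\Phi,\Psiv_0,\Thetav_0)$ by
\begin{equation}
\FF-\Sent=\DD\FF.
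\label{EqnGap}
\end{equation}
In particular, $\FF=\Sent$ at every stationary point of $\FF$.
\end{theorem}

\begin{proof}
The $\qn$ do not depend on the model parameters, and the coefficients of $\DD$ do not depend on $\zv$. By (R2) and Lemma~\ref{LemKey}, we thus have
\begin{align*}
\DD\FF&=\frac1N\sum_n\EE{\qn}{\DD\log p_{\Psiv}(\zv)+\DD\log p_{\Thetav}(\xn\,|\,\zv)}\\
&=\frac1N\sum_n\EE{\qn}{\log p_{\Psiv_0}(\zv)+\log p_{\Thetav_0}(\xn\,|\,\zv)}\\
&\qquad+\HH[p_{\Psiv_0}(\zv)]+\EE{\qbar}{\HH[p_{\Thetav_0}(\xv\,|\,\zv)]}\;=\;\FF-\Sent.
\end{align*}
(The last expectation is finite, as (\ref{EqnKey}) writes its integrand as a difference of two $\qn$-integrable functions for each $n$.) At a stationary point all partial derivatives of $\FF$ vanish, so $\DD\FF=0$.
\end{proof}

\section{Equality for General Exponential Families}
\label{SecGeneral}

The measures $\mu_z$ and $\mu_x$ were arbitrary, so non-constant base measures require no new calculation. Following \cite{LuckeWarnken}, we absorb them into the measures of integration.

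\begin{definition}[Pseudo Entropies and Their ELBO]
\label{DefPseudo}
For a general EF model, let $\dd\tilde\mu_z=h_z\,\dd\mu_z$ and $\dd\tilde\mu_x=h_x\,\dd\mu_x$. With respect to these measures, prior and noise model have the densities $\tilde p_{\Psiv}$ and $\tilde p_{\Thetav}$ obtained by deleting $h_z$ and $h_x$ from (\ref{EqnPrior}) and (\ref{EqnNoise}). As in \cite{LuckeWarnken}, the variational distributions are written as $\qn=h_z\,\qtn$. The \emph{pseudo entropy} of any of these distributions is
\[
\tilde\HH[p]=-\int\tilde p\,\log\tilde p\;\dd\tilde\mu,
\]
and $\tilde\FF$ is the ELBO (\ref{EqnELBO}) formed with the new densities and measures. Condition (R2) now refers to $\tilde\FF$.
\end{definition}

\begin{theorem}[Equality to Sums of Pseudo Entropies]
\label{ThmGeneral}
For a general EF model that satisfies the parameterization criterion, every stationary point of $\tilde\FF$ satisfies
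\begin{equation}
\tilde\FF(\Phi,\Psiv,\Thetav)=\frac1N\sum_n\tilde\HH[\qn]\,-\,\tilde\HH[p_{\Psiv}(\zv)]\,-\,\EE{\qbar}{\tilde\HH[p_{\Thetav}(\xv\,|\,\zv)]}.
\label{EqnGeneral}
\end{equation}
\end{theorem}

\begin{proof}
With respect to $\tilde\mu_z$ and $\tilde\mu_x$, the model is an EF model with base measures equal to one. Its natural parameters are unchanged, so the criterion still holds. Its distributions, and hence all expectations, are unchanged too. Its ELBO is $\tilde\FF$ and its entropies are the pseudo entropies. Theorem~\ref{ThmMain} therefore gives (\ref{EqnGeneral}).
\end{proof}

\noindent For data with $h_x(\xn)>0$ we have $\tilde\FF=\FF-\frac1N\sum_n\log h_x(\xn)$, because $h_z$ cancels in the ratio $p_{\Psiv}/\qn$. The two bounds thus have the same stationary points.

\section{Discussion}

We have derived both theorems of \cite{LuckeWarnken} from the splitting (\ref{EqnSplit}). The proof also explains the parameterization criterion: it states that the model can, to first order, change its own temperature. The gap between the ELBO and the entropy sum is the response of the ELBO to that change.

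Eqn.\,\ref{EqnGap} is not stated in \cite{LuckeWarnken}, although it can be assembled from intermediate formulas given there. It shows that the single scalar condition $\DD\FF=0$ is necessary and sufficient for $\FF=\Sent$. It also covers points that are only nearly stationary, since the Cauchy--Schwarz inequality gives
\[
|\FF-\Sent|\;\le\;\|\alv\|\,\|\nabla_{\Psiv}\FF\|+\|\bev\|\,\|\nabla_{\thetav}\,\FF\|.
\]

Finally, the proof never uses that the model has exactly two factors. Consider a directed graphical model with finitely many exponential family conditionals, all with constant base measure and regular in the sense of (R1) and (R2). If one directional derivative $\DD$ reproduces the natural parameters of every conditional, then Lemma~\ref{LemKey} applies to each of them. Eqn.\,\ref{EqnGap} follows with one expected entropy per conditional, even if parameters are shared. This includes the sigmoid belief network with two latent layers, whose entropy sum is stated in \cite{WarnkenEtAl2025}.

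\appendix
\section*{Appendix}

\section{Differentiation under the Integral}
\label{AppReg}

The following example is not needed for the proofs. It shows that the interchange in (R2), which is used in \cite{LuckeWarnken} and here, has to be part of what ``well behaved'' means.

\begin{example}[Counter-Example: No Interchange]
Take the prior $p_\psi(z)=\psi e^{-\psi z}$ on $z>0$, for which $T_z(z)=-z$ and $\zeta=\alpha=\psi>0$. Let $x$ be a centered Gaussian with $T_x(x)=-x^2/2$ and precision
\[
\eta(z;a,b)=\exp\big(a-u^3e^{(1-u^2)z}\big),\qquad\text{where }u=ae^{b}\text{ and }\thetav=\Thetav=(a,b)\in\mathbb{R}^2.
\]
For $a\neq0$, the derivative of $u$ along $\bev=(1,-1/a)$ is zero. For $a=0$, we take $\bev=(1,0)$ and note that $u^3e^{(1-u^2)z}$ has derivative zero at $u=0$. In both cases $\log\eta$ has derivative one along $\bev$. So the parameterization criterion holds, and so does (R1).

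Now take the single data point $x=0$ and the variational family whose only member is $q(z)=e^{-z}$. As $\int_0^\infty u^3e^{-u^2z}\,\dd z=u$ for all real $u$, the ELBO is the smooth function
\[
\FF=1+\log\psi-\psi+\tfrac12\,(a-ae^{b})-\tfrac12\log(2\pi).
\]
It is stationary at $(\psi,a,b)=(1,0,0)$. There $\FF=-\frac12\log(2\pi)$, whereas $\Sent=1-1-\frac12\log(2\pi e)=\FF-\frac12$. Only the interchange fails: at this point $\partial_a\log p_{\Thetav}(0\,|\,z)=\frac12$ for every $z$, but $\partial_a\FF=0$.
\end{example}

\end{document}
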